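# How fragile does label noise make a wide network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that fit noisy labels lose adversarial robustness at sample sizes far below those at which the known general lower bounds apply. We prove that this must happen for deep ReLU networks trained by gradient flow in the kernel regime. The result holds for every mixture of non-degenerate sub-Gaussian distributions of effective dimension $d$, and for every polynomial sample size above $\sqrt d$. At noise rate $\eta$, almost every test point has a perturbation of relative size $\tilde O(\eta^{-1/2}d^{-1/4})$ at which the fitted noise pushes the output towards the wrong class by any prescribed constant. The bound extends to early stopping, where $\eta$ is multiplied by the self-influence of a training example. On clustered data, a vanishing fraction of flipped labels therefore raises the adversarial error from $o(1)$ to $1-o(1)$, while the test error remains $o(1)$ and a robust interpolant exists in the same function space. The exponent $1/4$ is optimal.

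## 1 Introduction

Sanyal, Dokania, Kanade and Torr [1] identified the memorization of label noise as a cause of adversarial vulnerability. In their experiments, flipping some training labels raises the adversarial error much faster than the test error, and methods that avoid memorization undo part of the damage. Their theoretical explanation is that a mislabelled training point is itself an adversarial example for the test points around it.

In high dimension, this explanation needs exponentially many samples. Paleka and Sanyal [2] showed that the exponential requirement is unavoidable for arbitrary interpolators. They concluded that the experiments must be explained through the inductive bias of the network and its training algorithm. Limited capacity is not a sufficient explanation either, since the law of robustness [3] becomes vacuous as the width grows.

We give such an explanation for wide networks. No mislabelled point needs to be near the test point. Each one adds a faint ripple to the learned function. At a typical input the ripples cancel, but a short step in the right direction makes them add up. We show that this is forced by the algebraic form of the kernel, with almost no assumption on the shape of the data.

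**Summary of Theoretical Contributions**

1. Label noise creates large output swings in the wrong direction within distance $\tilde O((\eta\mu)^{-1/2}d^{-1/4})$ of almost every test point, where $\mu$ measures memorization. This holds at every fixed depth of at least two hidden layers, and for arbitrary true labels.
2. When the true labels are simple, the noise alone is responsible. The network trained on clean labels is robust at a constant radius, and so is some interpolant of the noisy labels. The interpolant found by gradient flow has adversarial error tending to one.
3. On a two-cluster model we determine the robust radius, up to logarithms, at every non-integer power $n=d^{\ell+\alpha}>d$. It equals $d^{-1/4}$ whenever $\alpha=1/2$.

## 2 Theoretical Setting

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^p$, and true labels are $c\in\{\pm1\}$. Let $\mathcal B_\rho(x)=\{z\in\mathbb S:\|z-x\|_2\le\rho\}$.

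**Definition 1 (Natural and adversarial error).** For a distribution $\mathcal D$ of pairs $(x,c)$ and a function $f:\mathbb S\to\mathbb R$,
$$\mathcal R(f)=\mathbb P[\,cf(x)\le0\,],\qquad \mathcal R_{\mathrm{Adv},\rho}(f)=\mathbb P[\,\exists z\in\mathcal B_\rho(x):cf(z)\le0\,].$$

**Definition 2 (Spread distribution).** $\mathcal D$ is *$(d,b)$-spread*, for $b\in(0,1]$, if it is a mixture of distributions under each of which the mean $m$ of $x$ satisfies
$$\|m\|^2\le1-b,\qquad \mathbb E\,e^{\langle v,x-m\rangle}\le e^{\|v\|^2/(2d)}\quad\text{for all }v\in\mathbb R^p.$$

There may be infinitely many components. Their positions, the labels and the ambient dimension are otherwise unrestricted. The definition covers:

- mixtures of isoperimetric distributions on the sphere as in [3], provided their means are bounded away from the sphere;
- mixtures of uniform distributions on the unit spheres of $d$-dimensional subspaces;
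- any distribution at all, after adding isotropic Gaussian noise of constant total variance and normalizing, with $d\asymp p$.

**The learner.** Fix a kernel $\kappa(\langle x,z\rangle)$ with
$$\kappa(t)=\sum_{k\ge0}a_kt^k,\qquad a_k>0,\qquad\kappa(1)=1,$$
and let $\mathcal H$ be its reproducing kernel Hilbert space. The Gaussian and Laplace kernels have this form. So does the normalized neural tangent kernel of a fully connected ReLU network with at least two hidden layers [4, 5]. Indeed, that kernel is a sum of power series with nonnegative coefficients. One of them is an iterate of the arc-cosine kernel $1/\pi+t/2+\cdots$, which is not a polynomial, so its second and higher iterates have all coefficients positive.

We draw $n$ independent examples $(x_i,c_i)$ and flip each label independently with probability $\eta$ to obtain $y_i$. Gradient flow on $\frac12\sum_i(f(x_i)-y_i)^2$, started at zero and run for time $T\in(0,\infty]$, returns
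$$f(z)=\langle y,w(z)\rangle,\qquad w(z)=g(K)\big(\kappa(\langle x_i,z\rangle)\big)_{i\le n},\qquad g(\lambda)=\frac{1-e^{-T\lambda}}{\lambda}.$$
Here $K$ is the kernel matrix, and $T=\infty$ gives the minimum-norm interpolant. Let $f_0$ be the result of the same training on the clean labels. The mean of $f$ over the flips is $(1-2\eta)f_0$.

Put $\mu=\min\{1,T\}$. Lemma 1 shows that the *self-influence* $\partial f(x_i)/\partial y_i$ of every example is within a constant factor of $\mu$.

### 2.1 Memorizing label noise

**Theorem 1.** *Fix $\kappa$, $b$ and $A\ge1$. There are $C,\rho_0>0$ such that the following holds for all large $d$. Let $\mathcal D$ be $(d,b)$-spread, $\sqrt d/\mu\le n\le d^A$, $\eta\in(0,1/2]$ and $M\ge1$. Suppose that*
$$\rho:=\frac{M(\log d)^C}{\sqrt{\eta\mu}\;d^{1/4}}\le\rho_0 .$$
*Then, with probability at least $1-3/\log d$ over the sample, the flips and a test pair $(x,c)$:*

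*(i) some $z\in\mathcal B_\rho(x)$ satisfies $c f(z)\le(1-2\eta)\,cf_0(z)-M$;*

*(ii) some $z\in\mathcal B_\rho(x)$ satisfies $|f(z)-f(x)|\ge M$.*

*In particular,*
$$\mathbb E\,\mathcal R_{\mathrm{Adv},\rho}(f)\ \ge\ \mathbb P\Big[\sup_{\mathcal B_\rho(x)}|f_0|\le M\Big]-\frac3{\log d}.$$

Part (i) gives adversarial examples wherever the clean network has outputs of moderate size. Part (ii) needs no condition on the clean network. It shows that, even at infinite width, the Lipschitz constant near almost every test point is $\tilde\Omega(\sqrt{\eta\mu}\,d^{1/4})$.

The theorem also quantifies the observation in [1] that robust models do not memorize. Suppose that $n\ge d$, that $\eta$ is constant and that $f_0$ is bounded. Then robustness at a constant radius requires self-influence $\tilde O(d^{-1/2})$.

The proof, given in Appendix A.1, has two parts. The first shows that $\sum_i\|\nabla w_i(x)\|^2$ is $\tilde\Omega(\mu\sqrt d)$. For a general distribution we do not know the eigenfunctions of the kernel, so we work with the sample directly. Differentiating the kernel multiplies by the input coordinates. This multiplication spreads an $r$-dimensional space of functions over about $rd$ dimensions. Iterating from the constant function, we find a well-learned space whose products with the coordinates are poorly learned. The noise absorbed by those products has a large gradient.

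The second part turns the gradient into a displacement of the correct sign. The network need not be close to linear at scale $\rho$. We therefore average over a symmetrized gradient attack and apply Bernstein's inequality for polynomials.

### 2.2 Isolating the noise as the cause

Call the labels *$B$-simple* if, with probability $1-o(1)$, a function of norm at most $B$ in $\mathcal H$ exactly fits $n+1$ independent clean examples. This is the complexity measure of [6].

Labels are $O(1)$-simple when there are boundedly many components, each has a single label, and oppositely labelled means are a constant distance apart (Appendix A.2). An example is the normalized toy-MNIST model of [1], with noise comparable in norm to the images.

**Theorem 2.** *Fix $\kappa,b,A,B$, and let $d\to\infty$. Let $\mathcal D$ be $(d,b)$-spread with $B$-simple labels, $\sqrt d\le n\le d^A$ and $T=\infty$. The rate $\eta\in(0,1/2]$ may depend on $d$. There are constants $C,\rho_1>0$ such that:*

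*(i) $\mathbb E\,\mathcal R_{\mathrm{Adv},\rho_1}(f_0)\to0$.*

*(ii) $\mathbb E\,\mathcal R(f)\le C\eta+o(1)$. However, $\mathbb E\,\mathcal R_{\mathrm{Adv},\rho}(f)\to1$ for $\rho=(\log d)^C\eta^{-1/2}d^{-1/4}$, provided $\rho\le\rho_1$.*

*(iii) With probability $1-o(1)$, some $h\in\mathcal H$ interpolates the noisy labels and has $\mathcal R_{\mathrm{Adv},\rho_1}(h)=o(1)$.*

Random flips at rate $\tilde O(d^{-1/2})$ thus destroy robustness at a constant radius while the test error still tends to zero. This establishes the security threat suggested in the conclusion of [1]. By (iii), the damage comes from the way gradient flow fits the noise.

**Finite width.** Theorem 3.2 of [5] concerns a fully connected ReLU network with a small output multiplier, trained to convergence by gradient flow. At any given unit vector, its output is within $\epsilon$ of $f$ with probability $1-\delta$. The required width is polynomial in the depth, $n$, $1/\lambda_{\min}(K)$, $1/\epsilon$ and $\log(1/\delta)$.

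Our proof shows that $\lambda_{\min}(K)$ is bounded below. It also gives both claims of (ii) with constant margins, at points that do not depend on the initialization. Hence (ii) holds for these networks at width $\mathrm{poly}(d)$.

### 2.3 The exponent is optimal

Let $c\in\{\pm1\}$ and $s\in\{\pm1\}^d$ be independent and uniform, and put $x=(c,s/\sqrt d)/\sqrt2$. This distribution is $(d,1/2)$-spread, and its classes are at distance $\sqrt2$.

**Theorem 3.** *Fix $\kappa$, an integer $\ell\ge1$, $\alpha\in(0,1)$ and $\eta\in(0,1/2)$. On this distribution let $n=\lfloor d^{\ell+\alpha}\rfloor$, $T=\infty$ and*
$$\rho_*=d^{-\max\{\alpha,1-\alpha\}/2}.$$
*For some constant $C$, as $d\to\infty$,*
$$\mathbb E\,\mathcal R_{\mathrm{Adv},\rho}(f)\to\begin{cases}0&\text{if }\rho\le\rho_*(\log d)^{-C},\\1&\text{if }\rho\ge\rho_*(\log d)^{C}.\end{cases}$$
*The same holds for the maximum-margin classifier in $\mathcal H$.*

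The case $\rho=0$ shows that overfitting is benign here. As data are added, the robust radius oscillates between about $d^{-1/2}$ and $d^{-1/4}$. It meets the bound of Theorem 1 at each $n=d^{\ell+1/2}$. The proof is in Appendix A.3, which also shows that the dependence on $\eta$ and $\mu$ in Theorem 1(i) cannot be improved in general.

## 3 Relation to published experiments

We report no new experiments. The theorems agree with two findings of [1]: adversarial error responds to noise much faster than test error, and early stopping helps.

They also bear on a puzzle in [2]. Covering arguments predict that $\eta\rho^k$ is constant at a fixed adversarial error, where $k$ is the dimension of the data. Fitting this relation to CIFAR-10 gave the implausible value $k<2$. In Theorem 1 the relevant quantity is $\eta\rho^2$ in every dimension. This comparison is only suggestive, since those experiments use convolutional networks and $\ell_\infty$ attacks.

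## 4 Related Work

The bounds of [1, 2] apply to every interpolator, but need training points within the attack radius of a test point. Peng and Yang [7] study arbitrary interpolators in nonparametric regression. Hou, Peng and Yang [8] treat deep tangent kernels in fixed dimension, under the condition $n\rho^d\to\infty$. Hao and Zhang [9] prove that the adversarial squared error diverges for benign linear regression, and for a two-layer tangent model under a high-dimensionality condition.

The closest result is due to Bombari, Kiyani and Mondelli [10]. For random features on centered, Lipschitz-concentrated data, they show that fitting noise forces a gradient of norm $\Omega(n^{1/6})$ at a test point. They assume $n\log^3n=o(d^{3/2})$ and ask whether this can be relaxed. The idea of studying the Frobenius norm of the Jacobian of $w$ appears in their work. For our infinite-width kernels, Theorem 1 covers arbitrary polynomial growth of $n$, arbitrary mixtures and early stopping. It also produces a finite perturbation with the required sign. Dohmatob [11] and Simon et al. [12] study mean squared gradients of kernel predictors.

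Random networks have adversarial examples because of their initial weights [13]. That mechanism is absent here, since training starts from the zero function.

We borrow three further ideas. The interpolant in Theorem 2(iii) adapts the tensor construction of [14]. The robustness half of Theorem 3 uses the split into low and high degrees from [15, 16], where multiple descent and polynomial plateaus of the ordinary risk were established. The passage to maximum margin follows [17].

## 5 Conclusion

For wide fully connected networks, label noise causes adversarial vulnerability at polynomial sample sizes, under weak assumptions on the data. With a constant noise rate and simple labels, the best robust radius after interpolation is $d^{-1/4}$, up to logarithms.

The results are asymptotic and concern Euclidean perturbations in the kernel regime. Apart from Theorem 3, they use the squared loss. We do not address convolutional architectures or feature learning.

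## A Proofs for Section 2

Constants depend only on the parameters fixed in the relevant theorem, and $d$ is large. The symbols $\lesssim$ and $\gtrsim$ hide constant powers of $\log d$. Matrix norms without a subscript are operator norms.

We write $\circ$ for the entrywise product. By Schur's theorem, taking this product with a positive semidefinite matrix preserves the order $\preceq$. For $Q\succeq0$ with decreasing eigenvalues $\lambda_i(Q)$, and real $s>0$, put
$$\operatorname{tail}_s(Q)=\sum_{i>s}\lambda_i(Q)=\min_{\operatorname{rank}\Pi\le s}\operatorname{tr}((I-\Pi)Q),$$
where $\Pi$ ranges over orthogonal projections.

### A.1 Proof of Theorem 1

Let $N=n+1$, and let $x_N=x$ be the test point. Let $G$ be the Gram matrix of all $N$ points and $\bar K$ their kernel matrix. Let $m_i$ be the mean of the component that generated $x_i$. Put $u_i=(x_i-m_i)/2$, so that $\|u_i\|\le1$. Set
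$$\beta=\frac b3,\qquad\delta=\frac{\log d}{\sqrt d},\qquad k_0=\lceil2A\rceil+1,\qquad L=\lceil\log^2d\rceil,\qquad\rho_0=\frac{\beta^2}{16}.$$
Note that $N\delta^{k_0}=o(1)$.

**Lemma 1 (Geometry of the sample).** *With probability $1-e^{-\Omega(\log^2d)}$, for all $i\ne j$,*
$$\langle u_i,x_i\rangle\ge\beta,\qquad|\langle u_i,u_j\rangle|\le\delta,\qquad|\langle u_i,x_j\rangle|\le\delta.\tag{1}$$
*On this event, $|\langle x_i,x_j\rangle|\le1-\beta^2/8$ for $i\neq j$, and $\bar K\succeq\lambda_0I$ with $\lambda_0=a_{k_0}\beta^{2k_0}/8$. Every self-influence lies in $[\lambda_0\mu/2,\mu]$.*

*Proof.* Given its component, $u_i$ satisfies $\mathbb P[|\langle u_i,v\rangle|>\delta]\le2e^{-2d\delta^2}$ whenever $\|v\|\le1$. Apply this conditionally with $v=u_j,x_j,m_i$ and take a union bound. Since
$$\langle u_i,x_i\rangle=\tfrac12(1-\|m_i\|^2)-\langle u_i,m_i\rangle,$$
we obtain (1). The bound on $|\langle x_i,x_j\rangle|$ follows from $\|x_i\pm x_j\|\ge\langle u_i,x_i\pm x_j\rangle\ge\beta/2$.

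Let $U$ and $X$ have rows $u_i^{\otimes k_0}$ and $x_i^{\otimes k_0}$. By (1),
$$\|U\|^2\le1+N\delta^{k_0}\le2,\qquad\sigma_{\min}(UX^\top)\ge\beta^{k_0}-N\delta^{k_0}\ge\beta^{k_0}/2.\tag{2}$$
Hence $\bar K\succeq a_{k_0}XX^\top\succeq\lambda_0I$.

The self-influence is $(I-e^{-TK})_{ii}$. It lies between $1-e^{-T\lambda_0}\ge\lambda_0\mu/2$ and $\min\{1,TK_{ii}\}=\mu$. ∎

We work on this event from now on. Let $\phi(z)=(\sqrt{a_k}\,z^{\otimes k})_{k\ge0}$, and let $\phi_L$ and $\kappa_L$ keep only the degrees $k\le L$. On the unit ball, the first two derivatives of $\phi_L$ have norms at most $L$ and $L^2$.

Let $\Phi$ have rows $\phi(x_i)$ for $i\le n$. Then $w(z)=g(K)\Phi\phi(z)$, and we define $\tilde w(z)=g(K)\Phi\phi_L(z)$. Since $g(\lambda)\le1/\lambda$,
$$\|g(K)\Phi\|\le\lambda_0^{-1/2},\qquad\text{so}\qquad\|w(z)\|\le\lambda_0^{-1/2}\quad\text{on }\mathbb S.\tag{3}$$
For $z\in\mathcal B_{\rho_0}(x)$ and $i\le n$ we have $|\langle x_i,z\rangle|\le1-\rho_0$. Therefore
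$$\|w(z)-\tilde w(z)\|\le\lambda_0^{-1}\sqrt n\,(1-\rho_0)^L=o(n^{-1/2}).\tag{4}$$

Define the *sensitivity* at $x$ by
$$t=\|D\tilde w(x)(I-xx^\top)\|_F^2 .$$
Let $t_j$ be the same quantity when $x_j$ is the test point and the other $n$ points form the training set. Thus $t=t_N$.

**Lemma 2 (Expansion).** *Let $(x_i)_{i\in J}$ be any unit vectors, with Gram matrix $G_J$. Suppose vectors $u_i$ of norm at most one satisfy the first two bounds in (1), for some $\beta,\delta>0$. Let $Q\succeq0$ be nonzero, with diagonal entries at most one. Then*
$$\operatorname{tail}_s(G_J\circ Q)\ge\frac{\beta^2}4\operatorname{tr}Q\qquad\text{for}\qquad s=\frac{\beta^4\operatorname{tr}Q}{16(1+\delta^2\|Q\|)}.$$

*Proof.* Write $Q_{ij}=\langle v_i,v_j\rangle$ and $\tau=\operatorname{tr}Q$. Let $\hat X$ and $\hat U$ have rows $x_i\otimes v_i$ and $u_i\otimes v_i$. Then $\hat X\hat X^\top=G_J\circ Q$. Both matrices have Frobenius norm at most $\sqrt\tau$, and $\langle\hat U,\hat X\rangle\ge\beta\tau$. Also,
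$$\|\hat U\hat U^\top\|_F^2\le\tau+\delta^2\|Q\|_F^2\le\tau(1+\delta^2\|Q\|).$$
If $\Pi$ has rank at most $s$, then $\|\Pi\hat U\|_F^2\le\sqrt s\,\|\hat U\hat U^\top\|_F\le\beta^2\tau/4$. Consequently,
$$\sqrt\tau\,\|(I-\Pi)\hat X\|_F\ge\langle\hat U,\hat X\rangle-\langle\Pi\hat U,\hat X\rangle\ge\beta\tau/2.$$
Squaring proves the claim. ∎

**Lemma 3 (Expansion forces sensitivity).** *Let $J\subseteq[N]$ be nonempty and $k<L$. Let $0\preceq Q\preceq G_J^{\circ k}$ have rank at most $r$. For every $s>0$,*
$$\max_{j\in J}\sqrt{t_j}\ \ge\ \frac{a_{k+1}\operatorname{tail}_s(G_J\circ Q)}{\sqrt{Nr}\,(N/s+1/\mu)}-2L\sqrt\mu .$$

*Proof.* We may assume $s<|J|$. Let $\bar\Phi$ have all $N$ rows $\phi(x_i)$, and put
$$R=(\bar K+\mu^{-1}I)^{-1},\qquad\Psi_{ij}=\kappa_L'(G_{ij}),\qquad Y_j=\bar\Phi\,D\phi_L(x_j).$$
Row $i$ of $Y_j$ is $\Psi_{ij}x_i^\top$.

*Step 1: one matrix for all test points.* Delete row and column $j$ of $\bar K+\mu^{-1}I$, invert, and pad with zeros. By block inversion the result is
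$$R^{(j)}=R-Re_je_j^\top R/R_{jj}.$$
Since $g(\lambda)\ge1/(\lambda+1/T)\ge1/(\lambda+1/\mu)$,
$$\sqrt{t_j}\ge\|R^{(j)}Y_j\|_F-\|R^{(j)}Y_jx_j\|.$$
The last term is at most $L\sqrt\mu$, because $\sqrt\lambda/(\lambda+1/\mu)\le\sqrt\mu$.

We also have $\|Re_j\|^2\le\mu R_{jj}$ and $\|e_j^\top RY_j\|^2\le L^2(R\bar KR)_{jj}\le L^2R_{jj}$. Hence $\|(R-R^{(j)})Y_j\|_F\le L\sqrt\mu$, and
$$\sqrt{t_j}\ge\|RY_j\|_F-2L\sqrt\mu.\tag{5}$$

*Step 2: removing the top of the spectrum.* Let $\bar K_{J\cdot}$ consist of the rows of $\bar K$ indexed by $J$. Let $\Pi$ project onto its top $\lfloor s\rfloor$ left singular vectors. Since $\operatorname{tr}\bar K=N$,
$$\|(I-\Pi)\bar K_{J\cdot}\|\le\lambda_{\lfloor s\rfloor+1}(\bar K)\le N/s.$$
Every $v\in\mathbb R^N$ satisfies $v_J=\bar K_{J\cdot}Rv+\mu^{-1}(Rv)_J$. Thus $\|(I-\Pi)v_J\|\le(N/s+1/\mu)\|Rv\|$. Apply this to each column of each $Y_j$ with $j\in J$. Writing $\Psi_J$ for the principal submatrix, we get
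$$(N/s+1/\mu)^2\sum_{j\in J}\|RY_j\|_F^2\ge\operatorname{tr}\big((I-\Pi)(G_J\circ\Psi_J^2)\big)=\operatorname{tr}(H\Psi_J^2),\tag{6}$$
where $H=G_J\circ(I-\Pi)$.

*Step 3: using the rank.* We have $0\preceq H\preceq G_J\circ I=I$ and $\Psi_J\succeq a_{k+1}Q$. Therefore
$$\operatorname{tr}(H\Psi_J^2)\ge\|H^{1/2}\Psi_JH^{1/2}\|_F^2\ge a_{k+1}^2\|H^{1/2}QH^{1/2}\|_F^2\ge\frac{a_{k+1}^2\,(\operatorname{tr}HQ)^2}{r}.$$
Finally, $\operatorname{tr}HQ=\operatorname{tr}((I-\Pi)(G_J\circ Q))\ge\operatorname{tail}_s(G_J\circ Q)$. Combine this with (5), (6) and $|J|\le N$. ∎

**Lemma 4 (Most test points are sensitive).** *With probability at least $1-2/\log d$, the event of Lemma 1 holds and $t\gtrsim\mu\sqrt d$.*

*Proof.* We show that, on the event of Lemma 1, every $J$ with $|J|\ge N/\log d$ contains an index with $t_j\gtrsim\mu\sqrt d$. The hidden factor will not depend on $J$. Fewer than $N/\log d$ indices then violate the bound, and exchangeability gives the lemma.

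Put $r_*=\mu N/\sqrt d\ge1$. We construct matrices $Q_k$ and numbers $r_k$ with
$$0\preceq Q_k\preceq G_J^{\circ k},\quad\operatorname{rank}Q_k\le2r_k,\quad\|Q_k\|\le\frac N{r_k},\quad\operatorname{tr}Q_k=\Omega\Big(\frac N{\log^{k+1}d}\Big),\quad d^{k/2}\le r_k\le r_*.\tag{7}$$
The last condition forces $k\le2A$, so all hidden constants and logarithmic powers stay bounded. Start with $Q_0=\mathbf 1\mathbf 1^\top$ and $r_0=1$.

Given $Q_k$, Lemma 2 provides $s_k\gtrsim\min\{N,r_kd\}$ such that $\operatorname{tail}_{s_k}(G_J\circ Q_k)\ge\beta^2\operatorname{tr}Q_k/4$. Put $s=\max\{s_k,r_*\}$, and stop if
$$\operatorname{tail}_s(G_J\circ Q_k)\ge\beta^2\operatorname{tr}Q_k/8.$$

Otherwise $s_k<r_*\le N/\sqrt d$. The minimum above must then be $r_kd$, so $s_k\ge r_k\sqrt d$. Moreover, the eigenvalues of $G_J\circ Q_k$ with indices in $(s_k,r_*]$ sum to at least $\beta^2\operatorname{tr}Q_k/8$.

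Cover these indices by $O(\log d)$ blocks $(q,2q]$ with $s_k\le q<r_*$, and choose the block with the largest sum. Let $r_{k+1}=q$, and let $Q_{k+1}$ be the corresponding part of the spectral decomposition. Then
$$Q_{k+1}\preceq G_J\circ Q_k\preceq G_J^{\circ(k+1)}.$$
Its eigenvalues are at most $N/q$, because $\operatorname{tr}(G_J\circ Q_k)\le N$. So (7) holds at $k+1$.

The construction must stop. At the stopping index, the square of the main term in Lemma 3 is
$$\gtrsim\frac{N/r_k}{(N/s+1/\mu)^2}\gtrsim\min\Big\{\frac{s^2}{r_kN},\ \frac{\mu^2N}{r_k}\Big\}.$$
The second entry is at least $\mu^2N/r_*=\mu\sqrt d$. For the first entry there are two cases.

- If $r_kd\le N$, then $s^2\ge s_kr_*\gtrsim r_kdr_*$, so the entry is $\gtrsim dr_*/N=\mu\sqrt d$.
- If $r_kd>N$, then $s\gtrsim N$, so the entry is $\gtrsim N/r_*\ge\mu\sqrt d$.

The term $2L\sqrt\mu$ is negligible in comparison. ∎

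**Lemma 5 (From sensitivity to an attack).** *Fix inputs satisfying (1), and any true labels. Suppose that $\rho\le\rho_0$, $M\ge1$ and $\rho\sqrt{\eta t}\ge ML^4$. Then conclusions (i) and (ii) of Theorem 1 hold with probability at least $1-1/\log d$ over the flips.*

*Proof.* Let $\xi_i$ be the indicator of the $i$-th flip minus $\eta$. Put
$$Z=f-(1-2\eta)f_0=-2\sum_i\xi_ic_iw_i,\qquad S=\sup_{\mathcal B_\rho(x)}(-cZ).$$
We first bound $\mathbb ES$ from below.

For $v\perp x$, let $z(v)=(x+v)/\sqrt{1+\|v\|^2}$, which lies in $\mathcal B_{\|v\|}(x)$. Let $F_i(v)=c\,c_i\tilde w_i(z(v))$ and $\gamma_i=\nabla F_i(0)$. Then $\sum_i\|\gamma_i\|^2=t$, and $\|\gamma_i\|=O(L)$ by (3).

Let $\xi'$ be an independent copy of $\xi$. Define
$$\Delta=\xi-\xi',\qquad\zeta=\xi+\xi',\qquad\sigma^2=2\eta(1-\eta)t,\qquad q=\frac1\sigma\sum_i\Delta_i\gamma_i,\qquad\psi(q)=\frac q{\sqrt{1+\|q\|^2}}.$$
Then $\sigma\ge\sqrt{\eta t}\ge L^4$ and $\mathbb E\|q\|^2=1$. Evaluate $-cZ$ at the point $z(\theta\psi(q))$, where $|\theta|\le\rho$. By (4) and $2\xi=\Delta+\zeta$,
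$$\mathbb ES\ge h(\theta)+\mathbb E\langle\zeta,F(\theta\psi(q))\rangle-1,\qquad h(\theta):=\mathbb E\langle\Delta,F(\theta\psi(q))\rangle.\tag{8}$$

*The middle term.* Condition on all coordinates except the $i$-th, and expand $F_i(\theta\psi(q))$ in $\Delta_i$ about zero. The constant and linear terms contribute nothing, since $\mathbb E\zeta_i=\mathbb E\zeta_i\Delta_i=0$.

The maps $z(\cdot)$ and $\psi$ have bounded first and second derivatives. By (3), the second derivative in $\Delta_i$ is therefore $O(\rho L^2\|\gamma_i\|^2/\sigma^2)$. Also $|\zeta_i|\le1$ whenever $\Delta_i\ne0$. Summing over $i$, the middle term is $O(\rho L^2)$.

*The first term.* Since $\Delta$ is symmetric and $\psi$ is odd, $h$ is odd. By independence,
$$\mathbb E\|q\|^4\le3+\max_i\|\gamma_i\|^2/\sigma^2\le4.$$
Jensen's inequality under the probability measure $\|q\|^2\,d\mathbb P$ gives
$$h'(0)=\sigma\,\mathbb E\frac{\|q\|^2}{\sqrt{1+\|q\|^2}}\ge\frac\sigma{\sqrt5}.$$

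For $\|v\|\le1$, the map $\theta\mapsto(x+\theta v)/\sqrt{1+\theta^2\|v\|^2}$ is holomorphic on the complex disc $|\theta|\le1/2$, with norm at most $2$. Hence $h$ is holomorphic there, with $|h|=O(\sqrt n\,2^L)$.

Let $P$ be its Taylor polynomial of degree $L$. Since $\rho\le1/8$, Cauchy's estimates give $|h-P|=O(\rho\sqrt n\,2^{-L})\le\rho$ on $[-\rho,\rho]$. Bernstein's inequality states that
$$|P'(0)|\le\frac L\rho\max_{[-\rho,\rho]}|P|.$$
Because $P$ is odd, some $\theta\in[-\rho,\rho]$ has $h(\theta)\ge\rho\sigma/(\sqrt5L)-\rho$. Now (8) yields
$$\mathbb ES\ge\frac{\rho\sigma}{3L}-1\ge\frac{ML^3}4.$$

*Concentration.* Resampling $y_i$ lowers $S$ by at most $2|w_i(z^*)|$, where $z^*$ attains the supremum. The Efron–Stein inequality and (3) give $\operatorname{Var}S\le4/\lambda_0$. Hence $S\ge M$ with probability $1-O(L^{-6})$, which is (i).

For (ii), put $S'=\sup_{z\in\mathcal B_\rho(x)}|f(z)-f(x)|$. Since $Z=f-\mathbb Ef$, Jensen's inequality gives
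$$2\,\mathbb ES'\ge\mathbb E\sup_z|Z(z)-Z(x)|\ge\mathbb ES-\lambda_0^{-1/2}.$$
Efron–Stein gives $\operatorname{Var}S'\le16/\lambda_0$, and Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 1.* For large enough $C$, the bound of Lemma 4 implies $\rho\sqrt{\eta t}\ge ML^4$. Apply Lemma 5. ∎

### A.2 Proof of Theorem 2

We use the standard leave-one-out identity. Let $\Gamma$ be an invertible kernel matrix with unit diagonal, and let $v$ be a vector of targets. The minimum-norm interpolant $f^{(j)}$ that omits point $j$ satisfies
$$v_j-f^{(j)}(x_j)=\frac{(\Gamma^{-1}v)_j}{(\Gamma^{-1})_{jj}},\qquad(\Gamma^{-1})_{jj}\ge1.\tag{9}$$

**Part (i).** Let $\bar c$ be the vector of all $N$ true labels. With probability $1-o(1)$ we have $\bar c^\top\bar K^{-1}\bar c\le B^2$. Then $\|f_0\|_{\mathcal H}\le B$ and $\|\bar K^{-1}\bar c\|^2\le B^2/\lambda_0$.

By (9), only $O(1)$ leave-one-out residuals exceed $1/4$ in absolute value. Exchangeability gives $cf_0(x)\ge3/4$ with probability $1-o(1)$. Moreover,
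$$|f_0(z)-f_0(x)|\le B\sqrt{2-2\kappa(\langle x,z\rangle)}.$$
By continuity of $\kappa$, there is a constant $\rho_1\le\rho_0$ for which this is at most $1/4$ on $\mathcal B_{\rho_1}(x)$. Thus
$$cf_0\ge1/2\ \text{ on }\mathcal B_{\rho_1}(x),\quad\text{with probability }1-o(1).\tag{10}$$

**Part (ii).** By (3), the variance of $Z(x)$ over the flips is at most $4\eta/\lambda_0$. For $\eta\le1/4$ we have $(1-2\eta)cf_0(x)\ge3/8$ with probability $1-o(1)$. Chebyshev's inequality gives $\mathbb P[cf(x)\le1/8]\le C\eta+o(1)$. For $\eta>1/4$ this bound is trivial.

Next, $|f_0|\le B$ everywhere. Theorem 1 with $M=B+1$ gives, with probability $1-o(1)$, a point $z\in\mathcal B_\rho(x)$ with $cf(z)\le-1$.

**Part (iii).** Put
$$h(z)=f_0(z)+\sum_{i\le n}\omega_i\langle u_i,z\rangle^{2k_0}.$$
The equations $h(x_j)=y_j$ form a linear system in $\omega$. Its diagonal entries are at least $\beta^{2k_0}$, its absolute off-diagonal row sums are $o(1)$, and its right-hand side is bounded by $2$. It therefore has a solution with $\|\omega\|_\infty\le4\beta^{-2k_0}$.

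By (2), $\sum_i\langle u_i,v\rangle^{2k_0}\le2\|v\|^{2k_0}$ for all $v$. So for $z\in\mathcal B_{\rho_1}(x)$, Minkowski's inequality gives
$$\Big(\sum_{i\le n}\langle u_i,z\rangle^{2k_0}\Big)^{1/(2k_0)}\le N^{1/(2k_0)}\delta+2\rho_1\le\frac\beta4.$$
Hence $|h-f_0|\le4^{1-2k_0}<1/2$ on this ball. The function $h$ does not depend on the test point, so (10) and Markov's inequality finish the proof. ∎

**Clustered labels are simple.** Consider the mixtures described in Section 2.2. For a positive component with mean $m$ and a negative one with mean $m'$, put
$$\Lambda_{m,m'}(z)=\frac{\langle m-m',z-m'\rangle}{\|m-m'\|^2},\qquad P=1-\prod_m\Big(1-\prod_{m'}\Lambda_{m,m'}\Big).$$
By the sub-Gaussian bound, with probability $1-o(1)$ we have $P=1+O(\delta)$ at all positive sample points and $P=O(\delta)$ at all negative ones.

Choose a fixed polynomial $\pi$ with $\pi(0)=-1$ and $\pi(1)=1$, whose derivatives of orders $1,\dots,k_0-1$ vanish at both points. The function $\pi(P)$ has bounded norm in $\mathcal H$, since a product of $k$ unit linear forms has norm at most $a_k^{-1/2}$. Its residual vector has norm $O(\sqrt N\delta^{k_0})=o(1)$. Since $\bar K\succeq\lambda_0I$, a function of norm $o(1)$ fits this residual.

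### A.3 Proof of Theorem 3

The label is a linear function of $x$, so it is $B$-simple with $B=\sqrt{2/a_1}$. We use Appendix A.1 with $A=\ell+1$ and $\mu=1$.

**Vulnerability.** Let $|J|\ge N/\log d$ and $k\in\{\ell-1,\ell\}$. Take $Q=G_J^{\circ k}$, which has rank at most $(d+1)^k$.

Apply Lemma 2 to the vectors $x_i^{\otimes(k+1)}$ and $u_i^{\otimes(k+1)}$, with parameters $\beta^{k+1}$ and $\delta^{k+1}$, and to the all-ones matrix. It gives $\operatorname{tail}_s(G_J\circ Q)\gtrsim N$ for some $s\gtrsim\min\{N,d^{k+1}\}$.

The squared main term of Lemma 3 is then $\gtrsim d^\alpha$ for $k=\ell$, and $\gtrsim d^{1-\alpha}$ for $k=\ell-1$. Take the larger. As in Lemma 4, exchangeability gives $t\gtrsim\rho_*^{-2}$ with probability $1-o(1)$. Lemma 5 with $M=B+1$ proves the claim.

**Robustness.** Put $\nu=d^{-\min\{\alpha,1-\alpha\}/2}$, so that $\nu\ge d^{-1/4}$ and $\nu\sqrt d=1/\rho_*$. We show that, with probability $1-o(1/n)$,
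$$\|w(x)\|\lesssim\nu,\qquad\|Dw(z)\|\lesssim\nu\quad\text{whenever }\|z\|\le1\text{ and }\|z-x\|\le d^{-1/4}.\tag{11}$$
The events used in Steps 1 and 2 all fail with superpolynomially small probability.

*Step 1: low degrees.* Expand
$$\kappa_L(\langle x,x'\rangle)=\sum_\chi\Lambda_\chi\,\chi(x)\chi(x')$$
in the characters $\chi=c^e\prod_{a\in V}s_a$, where $e\in\{0,1\}$ and $V\subseteq[d]$. The coefficients are nonnegative and sum to at most one. They depend only on $(e,|V|)$ and vanish for $|V|>L$. Hence $\Lambda_\chi=O(d^{-\ell-1})$ when $|V|>\ell$. When $|V|\le\ell$, the term of degree $|V|+e$ in $\kappa$ shows that $\Lambda_\chi=\Omega(d^{-|V|})$.

Let $W$ be the matrix of values, on the sample, of the characters with $|V|\le\ell$. Let $\Lambda$ be the diagonal matrix of their coefficients, and write $K=W\Lambda W^\top+E$.

We use the matrix Chernoff bounds [18]. Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $r$, whose mean has extreme eigenvalues $\lambda_-$ and $\lambda_+$. For $u\ge e\lambda_+$,
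$$\mathbb P[\lambda_{\min}\le\lambda_-/2]\le me^{-\lambda_-/(8r)},\qquad\mathbb P[\lambda_{\max}\ge u]\le m(e\lambda_+/u)^{u/r}.$$
The first bound, with $r=O(d^\ell)$ and $\lambda_-=n$, gives $W^\top W\succeq nI/2$.

Apply the second to the features $(\sqrt{\Lambda_\chi}\chi)_{\ell<|V|\le L}$, with $r=1$, $\lambda_+\le1$, $m\le2(d+1)^L$ and $u=L^2$. It bounds their contribution to $\|E\|$ by $L^2$. By Lemma 1, $\kappa-\kappa_L$ contributes at most $2$. Thus $\|E\|\lesssim1$.

Let $P$ be a function of degree at most $k\le\ell$ in $s$, with $L^2$ norm $O(d^{-k/2})$ and coefficient vector $\hat P$. Put $v=W(W^\top W)^{-1}\Lambda^{-1}\hat P$. Then $K^{-1}W\hat P=v-K^{-1}Ev$, so
$$\big\|K^{-1}(P(x_i))_i\big\|\lesssim\|v\|\lesssim n^{-1/2}d^{k}d^{-k/2}\lesssim\nu.\tag{12}$$

*Step 2: the remainder.* For $v=(v_0,\bar v)$ put $\tau_i(v)=\langle s_i,\bar v\rangle/\sqrt{2d}$, where $s_i$ now denotes the sign vector of example $i$. Then $\langle x_i,v\rangle=c_iv_0/\sqrt2+\tau_i(v)$.

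Fix $q\ge2$ and a unit vector $\bar v$. The norm $\|(\langle s_i,\bar v\rangle)_i\|_q$ is a convex $1$-Lipschitz function of the signs. Its mean is $O(n^{1/q})$ by Khintchine's inequality. Talagrand's convex concentration inequality [19] and a $1/2$-net of size $5^d$ bound its supremum over $\bar v$ by $O(n^{1/q}+\sqrt d)$. Thus, uniformly over $\|v\|\le1$,
$$\|\tau(v)\|_2^2=O(n/d),\qquad\|\tau(v)\|_{2\ell+2}=O(1).$$
By (1), $|\tau_i(x)|\le4\delta$. For $z$ as in (11), write $\tau(z)=\tau(x)+\tau(z-x)$. Hölder's inequality then gives
$$\sum_i|\tau_i(z)|^{2\ell}\tau_i(v)^2\lesssim\frac n{d^{\ell+1}}+d^{-\ell/2}\lesssim\nu^2.\tag{13}$$

The vector $Dw(z)v$ is $K^{-1}$ applied to the vector with entries
$$\kappa'\big(c_iz_0/\sqrt2+\tau_i(z)\big)\,\big(c_iv_0/\sqrt2+\tau_i(v)\big).$$
The argument of $\kappa'$ stays in $[-0.8,0.8]$, where each derivative of $\kappa$ is bounded. Expand to total degree $\ell$ in $(\tau_i(z),\tau_i(v))$.

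A term of degree $k$ is a bounded function of $c_i$ times $k$ linear forms. By Hölder's and Khintchine's inequalities, it has $L^2$ norm $O(d^{-k/2})$, so (12) applies. The remainder is $O\big(|\tau_i(z)|^\ell(|\tau_i(z)|+|\tau_i(v)|)\big)$, which is controlled by (13) and $\|K^{-1}\|\le1/\lambda_0$. The same expansion of $\kappa(\langle x_i,x\rangle)$ bounds $w(x)$. This proves (11).

*Step 3: the supremum.* Condition on the inputs. By (11) and Hoeffding's lemma, $Z(x)$ is sub-Gaussian with parameter $\lesssim\nu$. Likewise, $Z(z)-Z(z')$ is sub-Gaussian with parameter $\lesssim\nu\|z-z'\|$. For $\rho\le\rho_*$, Dudley's entropy bound [19] in $\mathbb R^{d+1}$ gives
$$\mathbb E\sup_{\mathcal B_\rho(x)}|Z|\lesssim\nu+\nu\rho\sqrt d=\nu+\rho/\rho_*.$$
This is $o(1)$ when $\rho\le\rho_*(\log d)^{-C}$ and $C$ is large. Since $f=(1-2\eta)f_0+Z$, robustness follows from (10).

**Maximum margin.** By (12) with $P=c$, and by (9), all clean leave-one-out residuals on the training set are $o(1)$. Apply the first bound of (11) to each of the $n$ leave-one-out problems, followed by Hoeffding's inequality and a union bound. With probability $1-o(1)$, the noisy leave-one-out predictions satisfy
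$$f^{(j)}(x_j)=(1-2\eta)c_j+o(1)\quad\text{for all }j.$$
Their absolute values are below one, so (9) gives $y_j(K^{-1}y)_j>0$ for all $j$. These are the optimality conditions for $f$ to minimize $\|h\|_{\mathcal H}$ subject to $y_jh(x_j)\ge1$. The two classifiers therefore coincide. ∎

**Dependence on $\eta$ and $\mu$.** Take any spread distribution with $\mu n\asymp\sqrt d$. Since $\|g(K)\|\le\mu/\lambda_0$,
$$\mathbb E\|Z\|_{\mathcal H}^2\le4\eta\operatorname{tr}(g(K)^2K)=O(\eta\mu^2n)=O(\eta\mu\sqrt d).$$
By (3), (4) and $\|D\phi_L\|\le L$, for $\rho\le\rho_0$,
$$\mathbb E\sup_{\mathcal B_\rho(x)}|Z|=O\big(1+L\rho\sqrt{\eta\mu}\,d^{1/4}\big).$$
For $M$ above a large constant, the radius in Theorem 1(i) is thus optimal up to logarithms, jointly in $\eta$, $\mu$ and $d$.
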